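\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Cun}{C^{(0)}_{\text{unassisted}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof That Entanglement Can Increase the Capacity of a Classical Zero-Delay Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Mizrahi and Pereg that the magic-square zero-delay relay channel has capacity $\log 3$ when the sender and relay share entanglement, and at most $\frac89\log 3$ otherwise. The classical bound follows from a parity argument and one use of Jensen's inequality, in place of a nonconvex optimization. We also reprove their cutset bound for discrete memoryless unit-delay relay channels with entangled transmitters, without using quantum entropies. Finally, a separate refinement shows that the unassisted capacity of the magic-square relay channel equals their lower bound, $\log(2+7\cdot 9^{-9/7})\simeq 1.2721$. The gain from entanglement on this channel is therefore about $24.6\%$.
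\end{abstract}

\section{Introduction}

A relay listens to a channel and transmits into it, in order to help a message reach its destination. A \emph{unit-delay} relay must choose each symbol from its earlier observations~\cite{vdM}, whereas a \emph{zero-delay} relay may react to the present one as well~\cite{EHM}.

Entanglement between transmitters can be useful even when the channel is classical. Leditzky et al.~\cite{LALS} showed this for multiple access channels that transmit faithfully when their inputs win a nonlocal game, and output noise when they lose. Seshadri et al.~\cite{SLSS} sharpened the classical bounds, and Yun et al.~\cite{Yun} treated noisier versions. Yao and Jafar~\cite{YJ} found gains from entanglement in channels with causal state information.

Mizrahi and Pereg~\cite{MP} brought the question to relay channels. They proved that a unit-delay relay obeys the cutset bound even if it is entangled with the sender. Their main theorem concerns a zero-delay channel built from the magic-square game: its capacity is $\log3$ with entanglement, and at most $\frac89\log3$ without. Nearly all of the work lies in the second claim. Starting from the causal cutset bound, they pass to a nonconvex program, which they solve through a quadratic entropy inequality, an analysis of its stationary points, and moment estimates. We know of no other proof.

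Here, we show that the optimization can be avoided. Once its past is fixed, a classical relay answers from a fixed $3\times3$ table. This table has a \emph{bad row} $j$, on which the sender loses at least one time in three. It follows that the destination sees the symbol $j$ with probability at most $\frac73$ times the losing probability. Jensen's inequality turns this linear constraint into the bound $\log(2+3^{-3/7})$, which is below $\frac89\log3$. The tradeoff between output entropy and losing probability goes back to~\cite{LALS}, and tables are Shannon strategies~\cite{Shannon}. Our contribution is the linear constraint and its use.

Sections~\ref{Sec:Notation} and~\ref{Sec:Coding} fix the notation and the model. Section~\ref{Sec:Negative} treats the unit-delay relay. Section~\ref{Sec:Positive}, which does not depend on it, contains the entire proof of the main theorem. Section~\ref{Sec:Summary} compares the methods and states the exact unassisted capacity, which was left open in~\cite{MP}. That addition is proved in the Appendix and is not used elsewhere.

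\section{Basic Notation}
\label{Sec:Notation}

Alphabets are finite and $\log$ is binary. We write $[d]=\{1,\ldots,d\}$ and $x^i=(x_1,\ldots,x_i)$. The symbols $H$, $I$, and $D$ stand for classical entropy, mutual information, and relative entropy, whose elementary properties can be found in~\cite{CT}. For every function $c:\mathcal{Y}\to\mathbb{R}$, Jensen's inequality gives the Gibbs bound
\begin{align}
H(Y)-\E[c(Y)]=\E\log\frac{2^{-c(Y)}}{p_Y(Y)}\leq\log\sum_{y\in\mathcal{Y}}2^{-c(y)}\,,
\label{eq:Gibbs}
\end{align}
with equality when $p_Y$ is proportional to $2^{-c}$.

\section{Coding With Entangled Transmitters}
\label{Sec:Coding}

We use the model of~\cite{MP}. Alice transmits $X$, the relay observes $Y_r$ and transmits $X_r$, and Bob observes $Y$. The channel is memoryless.

\subsection{Strictly-Causal Coding}

A unit-delay relay channel is a transition law $P_{YY_r|XX_r}$.

\begin{definition}
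A $(2^{nR},n)$ code with entangled transmitters comprises a state $\Psi_{AG}$ held by Alice and the relay, a measurement $\{\mathsf{K}_{x^n|m}\}$ on $A$ for each message $m\in[2^{nR}]$, successive measurements $\{\mathsf{L}^{(i)}_{x_{r,i}|y_r^{i-1}}\}$ on $G$ for $i\in[n]$, and a decoder $\mathcal{Y}^n\to[2^{nR}]$.
\end{definition}

The measurement outcomes serve as channel inputs. Let $\mathsf{L}_{x_r^n|y_r^n}$ be the time-ordered product of the relay's operators. For a uniform message $M$, the joint law is
\begin{multline}
p(m,x^n,x_r^n,y^n,y_r^n)\\
=2^{-nR}\,\Tr\big[(\mathsf{K}_{x^n|m}^\dagger\mathsf{K}_{x^n|m}\otimes\mathsf{L}_{x_r^n|y_r^n}^\dagger\mathsf{L}_{x_r^n|y_r^n})\Psi_{AG}\big]\\
\cdot\prod_{i=1}^nP_{YY_r|XX_r}(y_i,y_{r,i}|x_i,x_{r,i})\,.
\label{eq:Law}
\end{multline}
The capacity $C^{(1)}_{\text{ET}}$ is the supremum of the rates at which the average error probability can be made to vanish as $n\to\infty$.

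\subsection{Causal Coding}

A zero-delay relay channel has the form $P_{Y_r|X}P_{Y|XX_rY_r}$, and the $i$th relay measurement is chosen according to $y_r^i$. Its capacity is denoted by $C^{(0)}_{\text{ET}}$. In an unassisted code, $X^n$ is a function of $M$ and $X_{r,i}$ is a function of $Y_r^i$. The corresponding capacity is $\Cun$.

\begin{remark}
Private or shared randomness leaves $\Cun$ unchanged, since it can be frozen at a value for which the error probability is no larger than its mean.
\end{remark}

In all of these settings, Fano's inequality shows that codes with vanishing error satisfy
\begin{align}
nR\leq I(M;Y^n)+o(n)\,.
\label{eq:Fano}
\end{align}

\section{Negative Result}
\label{Sec:Negative}

\subsection{Cutset Bound}

For a unit-delay relay, the bound of Cover and El Gamal~\cite{CEG} survives the addition of entanglement.

\begin{theorem}[{see \cite[Th.~1]{MP}}]
\label{theo:Cutset}
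For every discrete memoryless unit-delay relay channel,
\begin{align}
C^{(1)}_{\text{ET}}\leq\max_{p_{XX_r}}\min\big\{I(XX_r;Y),\,I(X;YY_r|X_r)\big\}\,.
\end{align}
\end{theorem}

The proof in~\cite{MP} follows the relay's quantum memory through time, using strong subadditivity. Instead, we run the code on a second channel that ignores Alice. This is the auxiliary-channel method of the meta-converse~\cite{PPV}, which Matthews~\cite{Matthews} related to non-signaling codes, and which Fong and Tan~\cite{FT} used for cuts in classical networks.

\subsection{Proof of Theorem~\ref{theo:Cutset}}

Fix a code, and let $(X,X_r,Y,Y_r)$ be its four symbols at an independent, uniformly random time. By strict causality and memorylessness, the outputs at time $i$ follow the channel law given the inputs at time $i$, the message, and the past. Hence $(X,X_r,Y,Y_r)\sim p_{XX_r}P_{YY_r|XX_r}$.

\subsubsection{Multiple-access cut}
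The same property, with the chain rule and concavity of entropy, gives
\begin{align}
I(M;Y^n)&\leq\sum_{i=1}^n\big[H(Y_i)-H(Y_i|X_iX_{r,i})\big]\nonumber\\
&\leq nI(XX_r;Y)\,.
\end{align}

\subsubsection{Broadcast cut}
Let $\tilde p$ be the law~\eqref{eq:Law} of the same code on the channel $p_{YY_r|X_r}$, which does not depend on $x$. When $\tilde p$ is summed over $x^n$, Alice's operators add up to the identity and $m$ disappears. Thus $\tilde p_{MY^n}=p_M\tilde p_{Y^n}$. By data processing,
\begin{align}
I(M;Y^n)&\leq D(p_{MY^n}\|p_M\tilde p_{Y^n})\leq D(p\|\tilde p)\nonumber\\
&=\sum_{i=1}^n\E\log\frac{P_{YY_r|XX_r}(Y_i,Y_{r,i}|X_i,X_{r,i})}{p_{YY_r|X_r}(Y_i,Y_{r,i}|X_{r,i})}\nonumber\\
&=nI(X;YY_r|X_r)\,,
\end{align}
since the trace in~\eqref{eq:Law} cancels in the ratio $p/\tilde p$. Now apply~\eqref{eq:Fano}. \qed

\section{Positive Result}
\label{Sec:Positive}

\subsection{Magic-Square Relay Channel}

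A \emph{play} of the magic-square game~\cite{BBT} consists of a row index $q_0\in[3]$, a column index $q_1\in[3]$, and answers $a_0,a_1\in\{0,1\}^3$. It is won if $a_0$ has even parity, $a_1$ has odd parity, and $a_0[q_1]=a_1[q_0]$.

In the channel of~\cite{MP}, each use is one play. Alice sends $X=(Q_0,A_0)$. The relay observes $Y_r=Q_1$, which is uniform on $[3]$ and independent of $X$, and sends $X_r=A_1$. Bob receives
\begin{align}
Y=\begin{cases}
Q_0&\text{on a win},\\
\text{a fresh uniform element of }[3]&\text{on a loss}.
\end{cases}
\label{eq:Channel}
\end{align}

The following is the main theorem of Mizrahi and Pereg \cite[Th.~4]{MP}, with a slightly smaller classical bound.

\begin{theorem}[Entanglement advantage]
\label{theo:Main}
The zero-delay relay channel~\eqref{eq:Channel} satisfies
\begin{align}
\Cun&\leq\log\big(2+3^{-3/7}\big)<\tfrac89\log3\,,\label{eq:Classical}\\
C^{(0)}_{\text{ET}}&=\log3\,.\label{eq:Quantum}
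\end{align}
\end{theorem}

We prove~\eqref{eq:Classical} in Subsection~\ref{Sub:Classical} and~\eqref{eq:Quantum} in Subsection~\ref{Sub:Quantum}.

\subsection{Classical Bound}
\label{Sub:Classical}

\subsubsection{A bad row}
A \emph{table} is a map $b:[3]\to\{0,1\}^3$, viewed as a $3\times3$ array whose columns are the relay's answers. Call row $j$ \emph{bad} for $b$ if every input $(j,a_0)$ loses against at least one column.

Every table has a bad row. Otherwise, each row would admit an answer that wins against all three columns, and this answer would coincide with that row of the array. The array would then have three even rows and three odd columns, so the sum of its entries would be both even and odd.

\subsubsection{One channel use}
The bad row limits what Bob can receive.

\begin{lemma}
\label{lem:One}
Let $X$ have any distribution, let $X_r=b(Y_r)$ for a fixed table $b$, and let $\lambda$ be the probability of a loss. Then
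\begin{align}
H(Y)-\lambda\log3\leq\log\big(2+3^{-3/7}\big)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $j$ be a bad row. The column is uniform and independent of $X$, so every input $(j,a_0)$ loses with probability at least $\frac13$. Hence $\Pr(Q_0=j,\text{win})\leq2\Pr(Q_0=j,\text{loss})\leq2\lambda$, and
\begin{align}
\Pr(Y=j)=\Pr(Q_0=j,\text{win})+\frac{\lambda}{3}\leq\frac73\lambda\,.
\label{eq:Linear}
\end{align}
Set $c(j)=\frac37\log3$, and $c(y)=0$ for $y\neq j$. Then $\E[c(Y)]\leq\lambda\log3$, and the lemma follows from~\eqref{eq:Gibbs}.
\end{proof}

\subsubsection{The whole block}
Consider an unassisted code. The sequence $Y_r^n$ is independent of $M$, and together they determine all $n$ plays. Given the plays, Bob's outputs are independent, with entropy $0$ at a win and $\log3$ at a loss. Therefore,
\begin{align}
I(M;Y^n)&\leq I(M;Y^n|Y_r^n)\nonumber\\
&=H(Y^n|Y_r^n)-H(Y^n|MY_r^n)\nonumber\\
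&\leq\sum_{i=1}^n\big[H(Y_i|Y_r^{i-1})-\Pr(\text{loss at }i)\log3\big]\,.
\end{align}
Given any value of $Y_r^{i-1}$, the map from $Y_{r,i}$ to $X_{r,i}$ is a fixed table, and $Y_{r,i}$ is still uniform and independent of $X_i$. Averaging Lemma~\ref{lem:One} over $Y_r^{i-1}$ bounds each summand by $\log(2+3^{-3/7})$. By~\eqref{eq:Fano}, this number bounds $\Cun$.

Finally, $8^7<3^3\cdot5^7$ and $(8/7)^9>1+\frac97+\frac{36}{49}>3$ give, in turn, the two inequalities
\begin{align}
2+3^{-3/7}<\frac{21}{8}<3^{8/9}\,.
\end{align}
This proves~\eqref{eq:Classical}.

\subsection{Given Entanglement}
\label{Sub:Quantum}

This part is as in~\cite{MP}. Since $I(M;Y^n)\leq H(Y^n)\leq n\log3$, no rate above $\log3$ is achievable. To attain it, use the Mermin--Peres square (see~\cite{BBT}),
\begin{align}
\begin{array}{ccc}
\mathsf{X}\otimes\mathsf{I}&\mathsf{I}\otimes\mathsf{X}&\mathsf{X}\otimes\mathsf{X}\\
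\mathsf{I}\otimes\mathsf{Z}&\mathsf{Z}\otimes\mathsf{I}&\mathsf{Z}\otimes\mathsf{Z}\\
-\mathsf{X}\otimes\mathsf{Z}&-\mathsf{Z}\otimes\mathsf{X}&\mathsf{Y}\otimes\mathsf{Y}
\end{array}
\end{align}
where $\mathsf{X},\mathsf{Y},\mathsf{Z}$ are the Pauli matrices. The entries of a row commute and multiply to the identity. Those of a column commute and multiply to minus the identity.

For each channel use, Alice and the relay share a copy of $\ket{\Phi}=\frac12\sum_{s\in\{0,1\}^2}\ket{s}\ket{s}$. Alice measures row $q_0$, the relay measures column $q_1$, and an outcome $(-1)^a$ is recorded as the bit $a$. The products above enforce the two parities. Every entry $O$ is a real symmetric matrix, so $O_A\ket{\Phi}=O_G\ket{\Phi}$, and the outcomes in the common cell agree. Thus every play is won. Taking the message in $[3]^n$ as her sequence of row indices, Alice delivers it without error. \qed

\section{Summary and Discussion}
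\label{Sec:Summary}

\subsection{Summary}

We have reproved both theorems of~\cite{MP}. The unit-delay bound comes from comparing two channels under one code. The zero-delay separation comes from a bad row and the Gibbs bound.

\subsection{Classical Capacity}

Mizrahi and Pereg obtained the unassisted rate $1.2721$ with a relay that uses one table throughout, and asked for the exact capacity. A more careful choice of $c$ in~\eqref{eq:Gibbs} shows that their scheme is optimal.

\begin{theorem}
\label{theo:Exact}
For the zero-delay relay channel~\eqref{eq:Channel},
\begin{align}
\Cun=\log\big(2+7\cdot9^{-9/7}\big)\simeq1.2721\,.
\end{align}
\end{theorem}

The proof is in the Appendix. With~\eqref{eq:Quantum}, it gives $C^{(0)}_{\text{ET}}/\Cun\simeq1.246$.

\subsection{Converse Methods}

The converse in~\cite{MP} also bounds $H(Y)-\lambda\log3$. It treats the three rows symmetrically, allowing any row distribution and any row winning probabilities with sum at most $\frac83$. The objective depends on products of these unknowns, which is the source of the nonconvexity. Conditioning on the relay's past singles out one row, and the linear constraint~\eqref{eq:Linear} then suffices. It is a quantitative form of the fact that classical players who never lose must omit a question, which Yun et al.\ use for a strict separation in multiple access channels \cite[Th.~2]{Yun}.

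\subsection{Future Directions}

In any finite two-player game with no perfect classical strategy, every table has a bad row. The exact evaluation in the Appendix, however, uses numerical features of the magic square. It would be interesting to know for which games a single table achieves the unassisted capacity.

\appendices

\section{Proof of Theorem~\ref{theo:Exact}}

Suppose that an input $x=(q,a_0)$ loses against exactly $k$ columns of a table $b$. Averaged over the column, Bob's output has the law
\begin{align}
W(y|x,b)=\Big(1-\frac k3\Big)\delta_{y,q}+\frac k9\,.
\end{align}
Denote its entropy by $\eta_k$, so that $\eta_0=0$, $\eta_1=H(\frac79,\frac19,\frac19)$, $\eta_2=H(\frac59,\frac29,\frac29)>1.43$, and $\eta_3=\log3$. Put
\begin{align}
\gamma&=\tfrac97\eta_1=\tfrac97\log9-\log7=1.26826\ldots\,,\\
\theta&=1-2^{-\gamma}=0.58484\ldots\,.
\end{align}
The claimed capacity is $\log(2+2^{-\gamma})=\log(3-\theta)$. Since $\eta_1=\frac79\gamma$ and $\eta_2,\eta_3>\gamma$,
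\begin{align}
\eta_k\geq\frac{6+k}{9}\,\gamma\quad\text{for }k\in\{1,2,3\}\,.
\label{eq:Eta}
\end{align}

\subsection{Achievability}

Following~\cite{MP}, let the relay always answer $001$, and restrict Alice to the inputs $(1,000)$, $(2,000)$, and $(3,110)$. These have $k=0,0,1$, respectively. On the resulting point-to-point channel, $\Pr(Y=3)=\frac79\Pr(Q_0=3)$, and so $I(X;Y)=H(Y)-\gamma\Pr(Y=3)$. Giving the first two inputs equal weight, Alice can make $p_Y$ proportional to $(1,1,2^{-\gamma})$, because this requires $\Pr(Y=3)<\frac13<\frac79$. By the equality case of~\eqref{eq:Gibbs} and Shannon's coding theorem, the rate $\log(2+2^{-\gamma})$ is achievable.

\subsection{A Scalar Inequality}

\begin{lemma}
\label{lem:Scalar}
For $\nu\in[0,1]$, we have $-(3-\nu)\log(1-\theta\nu)\leq2\gamma\nu$.
\end{lemma}

\begin{proof}
Expand
\begin{align}
g(\nu)&=-\frac{3-\nu}{\nu}\ln(1-\theta\nu)\nonumber\\
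&=3\theta+\sum_{\ell\geq1}\Big(\frac{3\theta}{\ell+1}-\frac1\ell\Big)(\theta\nu)^\ell\,.
\end{align}
As $\theta>\frac12$, the coefficients with $\ell\geq2$ are positive, so $g$ is convex on $[0,1]$. Its endpoint values are $g(0)=3\theta<1.755$ and $g(1)=2\gamma\ln2>1.758$. Hence $g(\nu)\leq2\gamma\ln2$.
\end{proof}

\subsection{Converse}

The first step is Jafar's sum-rate argument for transmitters with independent causal side information \cite[Sec.~6]{Jafar}. In an unassisted code, let $B_i$ be the table used at time $i$. It is a function of $Y_r^{i-1}$, while $X_i$ is a function of $M$, so the two are independent. Given $(M,Y_r^{i-1},Y^{i-1})$, the output $Y_i$ has the law $W(\cdot|X_i,B_i)$. Thus
\begin{align}
I(M;Y^n)\leq\sum_{i=1}^n\big[H(Y_i)-H(Y_i|X_iB_i)\big]\,.
\end{align}
By~\eqref{eq:Fano}, it is enough to bound each summand by $\log(3-\theta)$. We drop the index $i$.

Select one bad row for each table, and let $\nu_j$ be the probability that the row selected for $B$ is $j$. Define
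\begin{align}
c(j)=-\log(1-\theta\nu_j)\geq0\,.
\end{align}
Since $\sum_j\nu_j=1$, we have $\sum_j2^{-c(j)}=3-\theta$. Lemma~\ref{lem:Scalar} implies $c(j)\leq\gamma\nu_j$, whence $\sum_jc(j)\leq\gamma$. By~\eqref{eq:Gibbs},
\begin{align}
H(Y)-H(Y|XB)\leq\log(3-\theta)+\E[d(X,B)]\,,
\end{align}
where, for $x=(q,a_0)$ losing against $k$ columns of $b$,
\begin{align}
d(x,b)=\Big(1-\frac k3\Big)c(q)+\frac k9\sum_jc(j)-\eta_k\,.
\end{align}
If $k=0$, then $d(x,b)=c(q)$. If $k\geq1$, then~\eqref{eq:Eta} gives $d(x,b)\leq\frac23(c(q)-\gamma)$, which is less than $c(q)$. For a fixed $x$, the second case occurs with probability at least $\nu_q$. Hence
\begin{align}
\E[d(x,B)]&\leq(1-\nu_q)c(q)+\tfrac23\nu_q\big(c(q)-\gamma\big)\nonumber\\
&=\tfrac13\big[(3-\nu_q)c(q)-2\gamma\nu_q\big]\leq0
\end{align}
by Lemma~\ref{lem:Scalar}. As $X$ and $B$ are independent, $\E[d(X,B)]\leq0$. \qed

\end{document}
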